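\documentclass{article}
\usepackage{parskip,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage[a4paper,total={6in,8in}]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\OL}{O_\Lambda}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\newtheorem*{remark}{Remark}

\title{The Asymptotically Exact Privacy of Noiseless Shuffled SGD\\ on Nondegenerate Data}
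\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) is usually made private by adding noise. We show that the random order of the data can replace this noise, even though every record is used in every epoch. We study shuffled SGD from a fixed starting point on smooth Lipschitz losses with Lipschitz Hessians. Training ends with a short stepsize cool-down, and the last iterate is rounded to a very fine grid. Suppose that two covariance matrices of the dataset are nondegenerate and that the sample size $n$ exceeds a fixed polynomial in the dimension and the other problem parameters. Then the $\delta$-smoothed Renyi divergence between the outputs on neighboring datasets is $\frac{\alpha}{2n}b\T V^{-1}b$, up to an error of $n^{-8/7}$ in either direction. Here $b$ is the influence of the changed record and $V$ is the covariance created by the order. This is the privacy loss of a Gaussian mechanism. Under the same kind of nondegeneracy, spreading a fixed total stepsize over $E$ epochs makes the loss grow as $E^3$ with reshuffling and as $E^2$ with a single shuffle. For bounded generalized linear models in dimension $d\le n^c$, one noiseless pass attains the private minimax rate for privacy budgets down to order $dn^{-1-c}$, with privacy holding on all but a negligible fraction of samples.
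\end{abstract}

\section{Introduction}

Differentially private (DP) versions of stochastic gradient descent perturb either the gradients \citep{abadi} or the output \citep{wu}. Building on privacy amplification by iteration \citep{fmtt,fkt}, \citet{roth} showed that a very simple version is statistically optimal. For a class of generalized linear models (GLMs), one pass of Noisy SGD is $(\alpha,\epsilon)$-Renyi DP with mean squared error of order $\frac dn+\frac{\alpha d^2}{\epsilon n^2}$. Their guarantee holds for every order of the data, so all of the privacy comes from the added noise.

In practice the order is random. After one pass, changing a record moves the last iterate by about $1/n$, whereas changing the order moves it by about $1/\sqrt n$. \citet{hyland} observed such a gap in experiments with reshuffled SGD. They modeled the output as Gaussian and computed an ``intrinsic'' privacy parameter from that model. To our knowledge, the literature contains no proof that this calculation is valid for shuffled SGD. Amplification by shuffling \citep{erlingsson,fmt} needs each step to be private already. Noiseless privacy \citep{bhaskar} and the membership inference analysis of \citet{leemann} treat the other records as random and unknown to the adversary. Here the adversary knows all other records, the initialization and the stepsizes.

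A central limit theorem does not settle the question. The last iterate takes finitely many values, and its supports on neighboring datasets can be disjoint. The error of a normal approximation is typically of order $n^{-1/2}$, which is as large as the effect to be measured and far larger than a useful $\delta$. There is also no amplification by subsampling, because every record is certain to be used.

We prove that the Gaussian calculation is nevertheless correct, \emph{including its constant}, once training ends with a cool-down of about $n^{2/3}$ steps and the output is rounded (Theorem \ref{thm:main}). The grid width and $\delta$ may be smaller than any power of $n$, and neither they nor the cool-down enter the leading term. Since the result is two-sided, it also shows how privacy degrades over many epochs (Corollary \ref{cor:epochs}). For GLMs, the stepsize can take over the role of the noise level. The schedule $\eta_k\propto\beta/(k+\tau)$ of \citet{roth}, run without noise, attains their rate for a suitable $\beta$ (Theorem \ref{thm:glm}).

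The guarantee has limits. It covers arbitrary replacements of a record, but only in datasets with nondegenerate gradients. Some such condition is unavoidable, since shuffling identical records does nothing. Our privacy notion is therefore weaker than worst-case Renyi DP, and we check that the minimax lower bound still applies to it (Theorem \ref{thm:lb}). We also need $n$ to exceed a polynomial in the dimension, whose degree we do not optimize. We use batches of size one and exact arithmetic, and the order and the intermediate iterates must stay secret.

The proof hides one record by moving each of the others a few positions. It draws on several existing ideas. Trading a shift for a change of measure underlies amplification by iteration and the asymptotic couplings of \citet{hairer}. Perturbing arrival times goes back to the calculus on Poisson space of \citet{carlen}. Expansions of a shuffled epoch in Hessian--gradient products appear in \citet{gop} and \citet{smith}.

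\section{Preliminaries}

\subsection{Renyi Differential Privacy}

We use a smoothed form of the divergence in Renyi DP \citep{mironov}, similar to the approximate notion of \citet{bun}.

\begin{definition}
For $\alpha>1$ let $D_\alpha(P\|Q):=\frac1{\alpha-1}\log\int(dP/dQ)^\alpha dQ$, or $\infty$ if $P\not\ll Q$. Define
\[
D^\delta_\alpha(P\|Q):=\inf\big\{D_\alpha(\tilde P\|\tilde Q):\TV(P,\tilde P)\le\delta,\ \TV(Q,\tilde Q)\le\delta\big\}.
\]
\end{definition}

Neither divergence increases under post-processing. Throughout, $x,x'\in\mathcal X^n$ are neighboring datasets. After relabeling, they share the records $x_1,\dots,x_m$, where $m:=n-1$, and $x_n,x_n'\in\mathcal X$ are arbitrary. Norms are Euclidean or operator norms.

\subsection{Shuffled Stochastic Gradient Descent}

Let $\ell:\R^d\times\mathcal X\to\R$ be a loss and $a:[0,E]\to(0,\infty)$ a stepsize profile. A partition $\mathfrak G$ of the epochs $\{0,\dots,E-1\}$ specifies which epochs share an order. \emph{Random reshuffling} corresponds to singletons and a \emph{single shuffle} to one group. Put
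\[
M:=n^{2/3},\qquad N:=\lceil5M\log(n/(h\delta))\rceil,\qquad \eta_k:=\frac{a(k/n)}n,\qquad\eta_k^*:=\eta_{En}e^{-k/M}.
\]

\begin{algorithm}[H]
\caption{ShuffledSGD$(\ell,x,a,\mathfrak G,\theta_0,h,\delta)$}
\label{alg}
\begin{algorithmic}
\STATE Draw an independent uniform order of $x$ for each $G\in\mathfrak G$
\STATE Let $z_1,\dots,z_{En}$ list the $E$ epochs, each in the order of its group
\FOR{$k=1,\dots,En$}
\STATE $\theta_k\gets\theta_{k-1}-\eta_k\nabla\ell(\theta_{k-1},z_k)$
\ENDFOR
\STATE Let $z_1^*,\dots,z_N^*$ be the first $N$ records in a fresh uniform order, and $\theta_0^*\gets\theta_{En}$
\FOR{$k=1,\dots,N$}
\STATE $\theta_k^*\gets\theta^*_{k-1}-\eta^*_k\nabla\ell(\theta^*_{k-1},z_k^*)$ \hfill (cool-down)
\ENDFOR
\RETURN $\cA(x):=h(\lfloor\theta_N^*/h-\Xi\rfloor+\Xi)$, where $\Xi$ is uniform on $[0,1)^d$
\end{algorithmic}
\end{algorithm}

The grid offset $\Xi$ can be read from the output, so the orders are the only secret randomness. We bound all problem parameters by one number $\Lambda\ge2$, which may grow with $n$.

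\begin{assumption}
\label{ass:reg}
For some $\omega\in[0,\Lambda]$ the following hold.
\begin{enumerate}
\item[(i)] For all $z\in\mathcal X$, $\ell(\cdot,z)$ is twice differentiable on $\R^d$, with $\|\nabla\ell\|\le\Lambda$, $-\omega I\preceq\nabla^2\ell\preceq\Lambda I$ and a $\Lambda$-Lipschitz Hessian.
\item[(ii)] We have $1/\Lambda\le a\le\Lambda$, $|a'|\le\Lambda$, $|a''|\le\Lambda$ and $\exp(\omega\int_0^Ea)\le\Lambda$.
\item[(iii)] We have $h,\delta\in(0,n^{-2}]$, and each of $d$, $E$ and $\log(n/(h\delta))$ is at most $\Lambda$.
\end{enumerate}
\end{assumption}

For convex losses one takes $\omega=0$, and the last condition in (ii) is void.

\subsection{Gradient Flow and Influence}

\begin{definition}
\label{def:flow}
Let $\cL:=\frac1m\sum_{i\le m}\ell(\cdot,x_i)$. Define the gradient flow and its Jacobian by
\[
\bar\theta'(t)=-a(t)\nabla\cL(\bar\theta(t)),\quad\bar\theta(0)=\theta_0,\qquad
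J'(t)=a(t)J(t)\nabla^2\cL(\bar\theta(t)),\quad J(E)=I.
\]
The influence of a record $z$ visited at time $t$, and its sum over a group of epochs, are
\[
f(t,z):=-a(t)J(t)\big(\nabla\ell(\bar\theta(t),z)-\nabla\cL(\bar\theta(t))\big),\qquad f_G(u,z):=\sum_{e\in G}f(e+u,z).
\]
With $U$ uniform on $[0,1]$, let
\[
b:=\int_0^E\big(f(t,x_n)-f(t,x_n')\big)dt,\qquad V:=\frac1m\sum_{i\le m}\sum_{G\in\mathfrak G}\Cov\big(f_G(U,x_i)\big).
\]
Finally, let $\Sigma$ be the empirical covariance of the gradients $\nabla\ell(\bar\theta(E),x_i)$, $i\le m$.
\end{definition}

Thus $V$ measures how much the influence of a record depends on \emph{when} it is visited.

\begin{assumption}
\label{ass:nd}
$V\succeq I/\Lambda$ and $\Sigma\succeq I/\Lambda$.
\end{assumption}

We write $\OL(r)$ for a quantity of norm at most $\Lambda^Cr$, where $C$ is universal. An event holds \emph{with high probability} (whp) if it fails with probability $\OL(\delta/n^5)$. In Section \ref{sec:main} and its proofs, Assumption \ref{ass:reg} is in force and $n\ge\Lambda^{C_0}$. The universal constant $C_0$ is chosen last, so any fixed power of $n$ that we use exceeds every $\OL(1)$ term.

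\section{Privacy from the Order of the Data}
\label{sec:main}

We compare the runs on $x$ and on $x'$ with one reference run that sees only the shared records. Each real output will be reproduced by the reference run under a slightly tilted distribution of orders. It then suffices to compare the two tilts. All proofs are in Appendix \ref{app:main}.

\subsection{Setting up the Analysis}

To generate the orders, give each shared record independent uniform times $t_{iG}\in[0,1]$, $G\in\mathfrak G$, and sort by these times. Let $F(t;z,u)$ be the iterate $\theta_{En}$ when the remaining record is $z$ and has times $u=(u_G)_G$. Let $\star$ be an artificial record whose loss is $\cL$, so that $f(\cdot,\star)=0$. The reference run $F_0(t)$ uses $\star$ in the last position of every epoch.

\begin{lemma}
\label{lem:move}
Whp over $t$, the following hold for all $u$ and all $z\in\{x_n,x_n',\star\}$.
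\begin{enumerate}
\item[(a)] $F(t;z,u)=\bar\theta(E)+\OL(n^{-1/2})$.
\item[(b)] Changing the time of one record $z'\in\{x_1,\dots,x_m,z\}$ in a group $G$ from its value $v$ to any $v'$ changes $F$ by $\frac1n(f_G(v',z')-f_G(v,z'))+\OL(n^{-3/2})$.
\item[(c)] $F(t;z,u)=F_0(t)+\frac1nc(z,u)+\OL(n^{-3/2})$, where $c(z,u):=\sum_Gf_G(u_G,z)$.
\end{enumerate}
\end{lemma}

\subsection{Hiding a Record in the Order}

We now produce the shift in Lemma \ref{lem:move}(c) without using $z$. Fix $z$ and $u$, and put
\[
\tilde f_{iG}(v):=f_G(v,x_i)-\E f_G(U,x_i),\qquad p_{iG}(v):=\tfrac1m\,c(z,u)\T V^{-1}\tilde f_{iG}(v),\qquad P_{iG}(v):=\int_0^vp_{iG}.
\]
If $V\succeq I/\Lambda$, then $p_{iG}=\OL(1/n)$. Define new times $s_{iG}$ by $s_{iG}+P_{iG}(s_{iG})=t_{iG}$. They are independent, with densities $1+p_{iG}$.

\begin{lemma}
\label{lem:warp}
If $V\succeq I/\Lambda$, then whp $F_0(s)=F_0(t)+\frac1nc(z,u)+\OL(n^{-3/2})$.
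\end{lemma}

Passing from $t$ to $s$ exchanges $\OL(n)$ adjacent pairs of records. Each exchange moves the output by $\OL(n^{-2})$, because two SGD steps do not commute. The lemma says that these small effects add up to the influence of $z$.

\subsection{Removing the Remainder}

The two runs are now within $\OL(n^{-3/2})$ of each other, which is still visible on a fine grid. The cool-down closes this gap at a privacy cost of lower order.

Let $\mathbb U$ be the law of $\gamma=(A_k,B_k,\varsigma_k)_{k\le N}$, where the $2N$ indices $A_k,B_k$ are drawn from $[m]$ without replacement and the $\varsigma_k$ are independent fair signs. Let $\mathcal C(y,\gamma)$ be the rounded end point of the cool-down that starts at $y$ and uses $x_{A_k}$ if $\varsigma_k=1$ and $x_{B_k}$ otherwise. Let $\mathcal C_{k_0,z}$ be the same map with $z$ used at step $k_0$, where $k_0=0$ means never. On $(x_1,\dots,x_m,z)$, Algorithm \ref{alg} has the law of $\mathcal C_{k_0,z}(\theta_{En},\gamma)$, where $\gamma\sim\mathbb U$ and independently $\P(k_0=k)=1/n$ for $k\in[N]$.

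\begin{lemma}
\label{lem:cool}
Let $\Sigma\succeq I/\Lambda$, $\|y-\bar\theta(E)\|\le n^{-1/3}$ and $\|\theta-y\|\le n^{-4/3}$. For each $k_0$ and $z$ there is a law $\tilde{\mathbb U}$ with the following properties.
\begin{enumerate}
\item[(a)] For $\gamma\sim\mathbb U$ and $\gamma'\sim\tilde{\mathbb U}$, we have $\TV(\mathcal C_{k_0,z}(\theta,\gamma),\mathcal C(y,\gamma'))=\OL(\delta/n^5)$.
\item[(b)] Everywhere, $d\tilde{\mathbb U}/d\mathbb U$ is $1+\OL(M^{-1})$ if $k_0=0$ and $1+\OL(M^{-1/2})$ otherwise.
\end{enumerate}
\end{lemma}

The proof tilts the signs of the reference run so that it stays within $\OL(1)$ stepsizes of the real run. A direct bound on this tilt gives only the weaker estimate in (b). However, the tilt is linear in the gap between the runs. The law of the reference signs therefore depends only on the \emph{conditional mean} of the gap given the reference run's own past, and this mean is smaller by a factor $\sqrt M$.

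\subsection{The Exact Privacy Loss}

\begin{theorem}
\label{thm:main}
There are universal constants $C_0,C_1$ such that the following holds. Let Assumptions \ref{ass:reg} and \ref{ass:nd} hold, and let $n\ge\Lambda^{C_0}$. Then for all $\alpha\in(1,\Lambda]$,
\[
\Big|D_\alpha^\delta\big(\cA(x)\,\|\,\cA(x')\big)-\frac{\alpha}{2n}\,b\T V^{-1}b\Big|\le n^{-8/7}.
\]
Moreover, $\P(\cA(x)\in S)\le e^{\varepsilon}\P(\cA(x')\in S)+3\delta$ for all measurable $S$, with $\varepsilon=\Lambda^{C_1}/\sqrt n$.
\end{theorem}

The leading term is $D_\alpha(\mathcal N(b/n,V/n)\|\mathcal N(0,V/n))$. The next result confirms that the order of the full epochs creates privacy by itself. It replaces the cool-down by a perturbation far below the scale $1/n$ of a single step.

\begin{corollary}
\label{cor:dither}
Let Assumption \ref{ass:reg} hold, $V\succeq I/\Lambda$, $n\ge\Lambda^{C_0}$ and $\alpha\in(1,\Lambda]$. Then the laws of $\theta_{En}+n^{-5/4}\mathcal N(0,I)$ on $x$ and $x'$ satisfy $D_\alpha^\delta\le\Lambda^{C_1}/\sqrt n$.
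\end{corollary}

With a known order, two iterates at distance $1/n$ would give this release a Renyi divergence of $\alpha\sqrt n/2$.

We next spread a fixed total stepsize over many epochs. Let $\bar a$ be a profile on $[0,1]$, and let $\bar f$, $b$ and $\Sigma$ be its quantities from Definition \ref{def:flow} with $E=1$. Writing $v^{\otimes2}=vv\T$, define
\[
W_{\rm RR}:=\frac1m\sum_{i\le m}\int_0^1\partial_t\bar f(t,x_i)^{\otimes2}dt,\qquad
W_{\rm SS}:=\frac1m\sum_{i\le m}\big(\bar f(1,x_i)-\bar f(0,x_i)\big)^{\otimes2}.
\]

\begin{corollary}
\label{cor:epochs}
Fix $d$, $\alpha$ and $\Lambda_0$. Let $\ell$ and $\bar a$ satisfy Assumption \ref{ass:reg}(i)--(ii) with constant $\Lambda_0$, and let $\Sigma$ and the relevant matrix $W$ be $\succeq I/\Lambda_0$. Run $E$ epochs with $a(t)=\bar a(t/E)/E$ and $h,\delta\le n^{-2}$. Let $n,E\to\infty$ with $E\le n^c$ and $\log(n/(h\delta))\le n^c$, for a small universal $c>0$. Then
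\[
D^\delta_\alpha\big(\cA(x)\|\cA(x')\big)=
\begin{cases}
\dfrac{6\alpha E^3}n\big(b\T W_{\rm RR}^{-1}b+o(1)\big)&\text{for random reshuffling},\\[2ex]
\dfrac{6\alpha E^2}n\big(b\T W_{\rm SS}^{-1}b+o(1)\big)&\text{for a single shuffle}.
\end{cases}
\]
\end{corollary}

If $b$ stays away from zero, reshuffling therefore leaks a factor of order $E$ \emph{more} than shuffling once, although it uses more randomness. Fluctuations from independent epochs partly cancel. The exponents mirror the terms $1/(nE^3)$ and $1/(nE^2)$ in the optimization error of the two schemes \citep{safran}.

\begin{example}
Let $\ell(\theta,z)=\log\cosh\theta-z\theta$ with $z\in[-1,1]$, $\theta_0=0$ and $\bar a\equiv A$. Suppose the shared records have mean zero and variance $\sigma^2>0$. Then $\bar f(t,z)=Ae^{-A(1-t)}z$. With $\Delta=x_n-x_n'$, the leading terms are
\[
\frac{12\alpha\Delta^2\tanh(A/2)}{\sigma^2n}\Big(\frac EA\Big)^3\quad\text{for reshuffling},\qquad\frac{6\alpha\Delta^2}{\sigma^2n}\Big(\frac EA\Big)^2\quad\text{for a single shuffle}.
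\]
\end{example}

\begin{remark}
The linear loss $\ell(\theta,z)=-z\theta$ shows why conditions of our kind are needed. With a constant profile, $V=0$ and $\theta_{En}$ does not depend on the order. Without rounding, the outputs on $x$ and $x'$ have disjoint supports for all but finitely many $x_n'$.
\end{remark}

\section{Minimaxity}
\label{sec:minimax}

\subsection{Generalized Linear Model}

\begin{assumption}
\label{ass:glm}
The records $Z_i=(Y_i,X_i)$ are i.i.d.\ in $\mathcal X=[-1,1]\times\{\|v\|\le R_X\sqrt d\}$. The covariates are centered and $\upsilon^2$-sub-Gaussian, with $\E X_iX_i\T\succeq\zeta I\succ0$. Given $X_i$, the response has density $\exp(yX_i\T\vartheta-\psi(X_i\T\vartheta))$ with respect to a fixed finite measure on $[-1,1]$ that is not a point mass. The parameter $\vartheta$ lies in $\Theta_0=\{\|\theta\|\le R\}$.
\end{assumption}

This includes logistic regression. The \emph{model constants} are $R,R_X,\upsilon,\zeta$ and $\psi$. In this section and its proofs, $\lesssim$ hides factors that depend only on them.

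\begin{definition}
$\mathcal M_{\alpha,\epsilon}^\delta$ is the class of estimators $\hat\theta$ with values in $\Theta_0$ and the following property. For each $\vartheta\in\Theta_0$, with probability at least $1-\delta$ the sample $Z$ is such that $D_\alpha^\delta(\hat\theta(Z)\|\hat\theta(Z'))\le\epsilon$ and $D_\alpha^\delta(\hat\theta(Z')\|\hat\theta(Z))\le\epsilon$ for every neighbor $Z'\in\mathcal X^n$ of $Z$.
\end{definition}

The divergences are computed with both datasets held fixed.

\subsection{Statistical Lower Bound}

The class $\mathcal M_{\alpha,\epsilon}^\delta$ contains all $(\alpha,\epsilon)$-Renyi DP estimators. The Score Attack \citep{cai}, in the Renyi form given by \citet{roth}, extends to it with minor changes.

\begin{theorem}
\label{thm:lb}
Let Assumption \ref{ass:glm} hold, $\alpha\ge2$, $\delta\le n^{-2}$ and $d/n\le\sqrt\epsilon\le1$. For $n$ above a threshold depending on the model constants,
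\[
\inf_{\hat\theta\in\mathcal M^\delta_{\alpha,\epsilon}}\sup_{\vartheta\in\Theta_0}\E\|\hat\theta-\vartheta\|^2\gtrsim\frac dn+\frac{d^2}{\epsilon n^2}.
\]
\end{theorem}

\subsection{Statistical Upper Bound}

\begin{theorem}
\label{thm:glm}
Let Assumption \ref{ass:glm} hold. There are a universal $c>0$ and constants $C,\mu,n_0>0$ depending on the model constants such that the following holds. Let $n\ge n_0$, $h,\delta\le n^{-2}$ and $\alpha>1$. Let each of $d$, $\alpha$ and $\log(n/(h\delta))$ be at most $n^c$, and let $\epsilon\ge C\alpha dn^{-1-c}$. Run Algorithm \ref{alg} for one epoch on the negative log-likelihood, from $\theta_0=0$, with
\[
\eta_k=\frac\beta{\mu(k+n^{1-c})},\qquad\beta=\max\Big\{\frac2c,\frac{C\alpha d}{\epsilon n}\Big\}.
\]
Then the projection $\hat\theta$ of the output onto $\Theta_0$ belongs to $\mathcal M_{\alpha,\epsilon}^\delta$, and
\[
\sup_{\vartheta\in\Theta_0}\E\|\hat\theta-\vartheta\|^2\lesssim\frac dn+\frac{\alpha d^2}{\epsilon n^2}.
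\]
\end{theorem}

For fixed $\alpha\ge2$ the two theorems match. In particular, a constant $\beta$, as one would use with no regard for privacy, already gives $\epsilon\asymp d/n$. No estimator with error $O(d/n)$ achieves a smaller order of $\epsilon$. We do not know whether the result extends to $n$ nearly linear in $d$, where Noisy SGD remains optimal.

\begin{thebibliography}{99}
\small
\bibitem[Abadi et al.(2016)]{abadi} M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar and L. Zhang. Deep learning with differential privacy. \emph{CCS}, 2016.
\bibitem[Bhaskar et al.(2011)]{bhaskar} R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman and A. Thakurta. Noiseless database privacy. \emph{ASIACRYPT}, 2011.
\bibitem[Bun and Steinke(2016)]{bun} M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem[Cai et al.(2025)]{cai} T. T. Cai, Y. Wang and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2025 version.
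\bibitem[Carlen and Pardoux(1990)]{carlen} E. Carlen and \'E. Pardoux. Differential calculus and integration by parts on Poisson space. In \emph{Stochastics, Algebra and Analysis in Classical and Quantum Dynamics}, 1990.
\bibitem[Erlingsson et al.(2019)]{erlingsson} \'U. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar and A. Thakurta. Amplification by shuffling: from local to central differential privacy via anonymity. \emph{SODA}, 2019.
\bibitem[Feldman et al.(2018)]{fmtt} V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. \emph{FOCS}, 2018.
\bibitem[Feldman et al.(2020)]{fkt} V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: optimal rates in linear time. \emph{STOC}, 2020.
\bibitem[Feldman et al.(2021)]{fmt} V. Feldman, A. McMillan and K. Talwar. Hiding among the clones. \emph{FOCS}, 2021. arXiv:2012.12803.
\bibitem[G\"urb\"uzbalaban et al.(2021)]{gop} M. G\"urb\"uzbalaban, A. Ozdaglar and P. Parrilo. Why random reshuffling beats stochastic gradient descent. \emph{Mathematical Programming}, 2021.
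\bibitem[Hairer(2002)]{hairer} M. Hairer. Exponential mixing properties of stochastic PDEs through asymptotic coupling. \emph{Probability Theory and Related Fields}, 2002.
\bibitem[Hyland and Tople(2019)]{hyland} S. L. Hyland and S. Tople. An empirical study on the intrinsic privacy of SGD. arXiv:1912.02919, 2019.
\bibitem[Leemann et al.(2023)]{leemann} T. Leemann, M. Pawelczyk and G. Kasneci. Gaussian membership inference privacy. \emph{NeurIPS}, 2023. arXiv:2306.07273.
\bibitem[Mironov(2017)]{mironov} I. Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.
\bibitem[Roth and Avella Medina(2026)]{roth} V. Roth and M. Avella Medina. Simple private noisy SGD is minimax-optimal under population strong convexity. arXiv preprint, 2026.
\bibitem[Safran and Shamir(2020)]{safran} I. Safran and O. Shamir. How good is SGD with random shuffling? \emph{COLT}, 2020.
\bibitem[Smith et al.(2021)]{smith} S. L. Smith, B. Dherin, D. Barrett and S. De. On the origin of implicit regularization in stochastic gradient descent. \emph{ICLR}, 2021.
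\bibitem[Wu et al.(2017)]{wu} X. Wu, F. Li, A. Kumar, K. Chaudhuri, S. Jha and J. Naughton. Bolt-on differential privacy for scalable stochastic gradient descent-based analytics. \emph{SIGMOD}, 2017.
\end{thebibliography}

\appendix

\section{Proofs of Section \ref{sec:main}}
\label{app:main}

Since $d$ and $\log(n/\delta)$ are at most $\Lambda$, we may apply scalar concentration inequalities entrywise and take union bounds over polynomially many events at the cost of $\OL(1)$ factors. All iterates stay within $\OL(1)$ of $\theta_0$. The failure events below therefore contribute negligibly to the moments that we compute.

\subsection{Setting up the Analysis}

Write $g_z(t):=\nabla\ell(\bar\theta(t),z)$ and $H_z(t):=\nabla^2\ell(\bar\theta(t),z)$, and abbreviate the subscript $x_i$ to $i$. Then $g_\star$ and $H_\star$ are the averages of the $g_i$ and the $H_i$. Define the antisymmetric kernel
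\[
\kappa_{zz'}:=J\big[-a'(g_z-g_{z'})+a^2(H_zg_{z'}-H_{z'}g_z)\big].
\]
As functions of time, $a,a',J,g_z,H_z$ and $\kappa_{zz'}$ are $\OL(1)$ and $\OL(1)$-Lipschitz. Differentiating $f$, with $g_z'=-aH_zg_\star$ and $J'=aJH_\star$, gives
\begin{equation}
\label{eq:kappa}
\partial_tf(\cdot,z)=J\big[-a'(g_z-g_\star)+a^2(H_zg_\star-H_\star g_z)\big]=\frac1m\sum_{j\le m}\kappa_{zj}.
\end{equation}

Call $t$ \emph{typical} if, for all $G\in\mathfrak G$, $e\in G$ and $v\in[0,1]$,
\begin{equation}
\label{eq:typ}
\Big\|\frac1m\sum_{j\le m}\Big(\varphi_j(e+t_{jG})\ind{t_{jG}\le v}-\int_0^v\varphi_j(e+v')dv'\Big)\Big\|\le\frac{\Lambda^{C_2}}{\sqrt n}
\end{equation}
for each of the families $\varphi_j=1$, $\varphi_j=g_j$, $\varphi_j=H_j$ and $\varphi_j=\kappa_{zj}$ with $z\in\{x_1,\dots,x_n,x_n',\star\}$. For a universal $C_2$, the times are typical whp. Indeed, Hoeffding's inequality handles $v$ on a grid of mesh $1/n$, and the case $\varphi_j=1$ bounds the number of terms between two grid points.

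Call a sequence $z_1,\dots,z_{En}$ \emph{compatible} with $t$ if each epoch $e\in G$ satisfies two conditions. First, it consists of the shared records and one of $x_n,x_n',\star$. Second, every shared record $x_i$, with at most one exception, has a position $k$ with $|k/n-e-t_{iG}|\le2\Lambda^{C_2}/\sqrt n$. For typical $t$, sorting by $t$ gives a compatible sequence. It stays compatible if every record moves by $\OL(1)$ positions, or if one record per epoch moves arbitrarily.

\begin{lemma}
\label{lem:avg}
Let $t$ be typical and run SGD along a compatible sequence. For every $k$:
\begin{enumerate}
\item[(a)] $\theta_k=\bar\theta(k/n)+\OL(n^{-1/2})$.
\item[(b)] Adding a vector $w$ with $\|w\|\le n^{-1/2}$ to $\theta_k$ changes $\theta_{En}$ by $J(k/n)w+\OL(n^{-1/2}\|w\|)$.
\item[(c)] Exchanging $z_k=z$ and $z_{k+1}=z'$ changes $\theta_{En}$ by $n^{-2}\kappa_{zz'}(k/n)+\OL(n^{-5/2})$.
\end{enumerate}
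\end{lemma}

\begin{proof}
Within an epoch, the first $l$ entries and the set $\{x_j:t_{jG}\le l/n\}$ differ in $\OL(\sqrt n)$ records. Together with \eqref{eq:typ} and the Lipschitz bounds, this gives, for every $k$,
\begin{equation}
\label{eq:bal}
\sum_{j\le k}(g_{z_j}-g_\star)(j/n)=\OL(\sqrt n),\qquad\sum_{j\le k}(H_{z_j}-H_\star)(j/n)=\OL(\sqrt n).
\end{equation}
Also, $\|I-\eta_jH\|\le1+\eta_j\omega$ whenever $-\omega I\preceq H\preceq\Lambda I$. By Assumption \ref{ass:reg}(ii), products of such matrices over consecutive steps have norm at most $2\Lambda$, and compositions of SGD steps are $2\Lambda$-Lipschitz.

(a) Let $\tilde\theta_k:=\bar\theta(k/n)-\sum_{j\le k}\eta_j(g_{z_j}-g_\star)(j/n)$. By \eqref{eq:bal} and summation by parts, the sum is $\OL(n^{-1/2})$. The flow equation gives
\[
\tilde\theta_k=\tilde\theta_{k-1}-\eta_kg_{z_k}(k/n)+\OL(n^{-2})=\tilde\theta_{k-1}-\eta_k\nabla\ell(\tilde\theta_{k-1},z_k)+\OL(n^{-3/2}).
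\]
Each of these $En$ errors is amplified by at most $2\Lambda$, so $\theta_k-\tilde\theta_k=\OL(n^{-1/2})$.

(b) The change equals $Q_kw$, where $Q_{En}=I$, $Q_{j-1}=Q_j(I-\eta_j\tilde H_j)$, and $\tilde H_j$ is the average of $\nabla^2\ell(\cdot,z_j)$ over the segment between the two trajectories. By (a), $\tilde H_j=H_{z_j}(j/n)+\OL(n^{-1/2})$. Let
\[
\tilde J_j:=J(j/n)-\sum_{l>j}\eta_lJ(l/n)(H_{z_l}-H_\star)(l/n).
\]
Again the sum is $\OL(n^{-1/2})$. The equation for $J$ gives $\tilde J_{j-1}=\tilde J_j(I-\eta_j\tilde H_j)+\OL(n^{-3/2})$, and $\tilde J_{En}=I$. Hence $Q_k=J(k/n)+\OL(n^{-1/2})$.

(c) Let $g,g^\circ,H,H^\circ$ be the gradients and Hessians of $z,z'$ at $\theta_{k-1}$. Taylor's theorem gives
\[
\theta_{k+1}=\theta_{k-1}-\eta_kg-\eta_{k+1}g^\circ+\eta_k\eta_{k+1}H^\circ g+\OL(n^{-3}).
\]
The exchange therefore adds $(\eta_k-\eta_{k+1})(g-g^\circ)+\eta_k\eta_{k+1}(Hg^\circ-H^\circ g)+\OL(n^{-3})$ to $\theta_{k+1}$. Now apply (a) and (b).
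\end{proof}

\subsubsection{Proof of Lemma \ref{lem:move}}

\begin{proof}
Let $t$ be typical. Part (a) is Lemma \ref{lem:avg}(a).

For (b), suppose $v<v'$. The other case follows in the same way by antisymmetry. In each epoch $e\in G$ in turn, move $z'$ by adjacent exchanges. All intermediate sequences are compatible. By Lemma \ref{lem:avg}(c), the change due to epoch $e$ is
\[
\frac1{n^2}\sum_{j\le m}\kappa_{z'j}(e+t_{jG})\ind{v<t_{jG}\le v'}+\OL(n^{-3/2}).
\]
By \eqref{eq:typ} and \eqref{eq:kappa}, this equals $\frac1n(f(e+v',z')-f(e+v,z'))+\OL(n^{-3/2})$.

For (c), first move $\star$ to the times $u$. By (b), this changes $F_0(t)$ by $\OL(n^{-3/2})$. Then replace $\star$ by $z$, one epoch at a time. A replacement at position $k$ adds $-\eta_k(\nabla\ell(\theta_{k-1},z)-\nabla\cL(\theta_{k-1}))$ to $\theta_k$, and $k/n=e+u_G+\OL(n^{-1/2})$. By Lemma \ref{lem:avg}(a) and (b), it adds $\frac1nf(e+u_G,z)+\OL(n^{-3/2})$ to $\theta_{En}$.
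\end{proof}

\subsection{Hiding a Record in the Order}

\subsubsection{Proof of Lemma \ref{lem:warp}}

\begin{proof}
We have $|s_{iG}-t_{iG}|\le r$ for a deterministic $r=\OL(1/n)$, which we take to be at least $1/n$. Call $t$ \emph{sparse} if, in each group, every interval of length $4r$ contains at most $\Lambda^{C_3}$ of the times. For a universal $C_3$ this holds whp, by a Chernoff bound. Put $\kappa^G_{ij}(v):=\sum_{e\in G}\kappa_{ij}(e+v)$ and
\[
\Phi(t):=\sum_G\sum_{i\ne j}\ind{t_{iG}<t_{jG},\ s_{iG}>s_{jG}}\,\kappa^G_{ij}(t_{iG}).
\]
An inverted pair has $|t_{iG}-t_{jG}|\le2r$. So for sparse $t$, each record belongs to $\OL(1)$ inverted pairs. In each epoch, bubble sort turns the $t$-order into the $s$-order by exchanging every inverted pair exactly once. If $t$ is also typical, all intermediate sequences are compatible. There are $\OL(n)$ exchanges, so Lemma \ref{lem:avg}(c) gives
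\begin{equation}
\label{eq:phi}
F_0(s)-F_0(t)=n^{-2}\Phi(t)+\OL(n^{-3/2}).
\end{equation}

\emph{Mean of $\Phi$.} Fix $G$ and omit it from the notation. Given $t_i$, the indicator equals one exactly when $s_i+P_i(s_i)<t_j<s_i+P_j(s_i)$. This has probability $(P_j-P_i)_+(s_i)=(P_j-P_i)_+(t_i)+\OL(n^{-2})$. By antisymmetry and \eqref{eq:kappa},
\[
\sum_{i\ne j}(P_j-P_i)_+\kappa^G_{ij}=\frac12\sum_{i,j}(P_j-P_i)\kappa^G_{ij}=-\sum_iP_i\sum_j\kappa^G_{ij}=-m\sum_iP_i\tilde f_i'.
\]
Integrate by parts, using $P_i(0)=P_i(1)=0$, and sum over $G$. By the definitions of $p_{iG}$ and $V$,
\[
\E\Phi=m\sum_{G}\sum_i\int_0^1p_{iG}\tilde f_{iG}+\OL(1)=m\,c(z,u)+\OL(1).
\]

\emph{Concentration of $\Phi$.} For two sparse configurations, only terms involving a changed time can differ, and each time occurs in $\OL(1)$ nonzero terms. So on the sparse set, each coordinate of $\Phi$ is $\OL(1)$-Lipschitz for the Hamming distance. Extend it to all configurations with the same Lipschitz constant, and truncate the extension at $\sup\|\Phi\|=\OL(n^2)$. The extension equals $\Phi$ whp, so their means differ by $\OL(1)$. McDiarmid's inequality now gives $\Phi=\E\Phi+\OL(\sqrt n)$ whp. Insert this in \eqref{eq:phi}.
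\end{proof}

\subsection{Removing the Remainder}

\subsubsection{Proof of Lemma \ref{lem:cool}}

\begin{proof}
\emph{Step 1: the coupling.} Both runs use the same pairs $(A_k,B_k)$ and the same offset $\Xi$. The real run has signs $\varsigma_k$ and iterates $\theta_k^*$. The reference run has signs $\varsigma_k'$ and iterates $y_k$, with $y_0=y$. We track a normalized gap, starting from $D_0:=(\theta-y)/\eta_1^*=\OL(M^{-1/2})$. Let $K:=\Lambda^{C_4}$, with $C_4$ chosen in Step 2. At step $k$, draw the pair and put
\[
w_k:=\tfrac12\big(\nabla\ell(y_{k-1},x_{A_k})-\nabla\ell(y_{k-1},x_{B_k})\big),\qquad\chi_k:=-\frac{16\Lambda}M\,w_k\T D_{k-1}.
\]
Draw $\varsigma_k$ with mean $0$ and $\varsigma_k'$ with mean $\chi_k$, coupled so that they differ with probability $|\chi_k|/2$. Let $z_k$ and $z_k'$ be the records used by the two runs, and set
\[
D_{k-1}+e_k:=e^{1/M}\big(D_{k-1}-\nabla\ell(y_{k-1}+\eta_k^*D_{k-1},z_k)+\nabla\ell(y_{k-1},z_k')\big).
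\]
Let $D_k$ be the projection of this vector onto the ball of radius $K$. We say that step $k$ \emph{clips} if the projection moves it. Thus $\chi_k=\OL(1/M)$ always. The pairs and real signs have law $\mathbb U$, and $\theta_k^*=y_k+\eta_{k+1}^*D_k$ until the first clipping.

Let $\mathcal F_k$ be generated by the pairs and both sequences of signs up to step $k$. Let $\mathcal H_k$ be generated by the pairs and the reference signs only.

The $y_k$ stay within $\OL(n^{-1/3})$ of $\bar\theta(E)$, and at most $2N$ records are ever drawn. So the gradients at $y_{k-1}$ of the undrawn records have covariance $\Sigma+\OL(n^{-1/3})\succeq I/(2\Lambda)$. It follows that $\E[w_kw_k\T|\mathcal F_{k-1}]\succeq I/(4\Lambda)$, and this matrix is $\mathcal H_{k-1}$-measurable. For $k\ne k_0$,
\begin{align}
e_k&=(e^{1/M}-1)D_{k-1}-e^{1/M}(\varsigma_k-\varsigma_k')w_k+\OL(\|D_{k-1}\|/n),\label{eq:inc}\\
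\E[e_k|\mathcal F_{k-1}]&=-\Gamma_kD_{k-1}+\OL(\|D_{k-1}\|/n),\label{eq:drift}
\end{align}
where the $\mathcal H_{k-1}$-measurable matrix $\Gamma_k$ is
\[
\Gamma_k:=e^{1/M}\frac{16\Lambda}M\E[w_kw_k\T|\mathcal F_{k-1}]-(e^{1/M}-1)I\succeq\frac2MI.
\]

\emph{Step 2: whp there is no clipping.} Let $r\le K$, $\|D_{k-1}\|\le r$ and $k\ne k_0$. The signs differ with conditional probability at most $8\Lambda^2r/M$. By \eqref{eq:inc} and \eqref{eq:drift}, for a universal $C$,
\begin{gather*}
D_{k-1}\T\E[e_k|\mathcal F_{k-1}]\le-\frac{\|D_{k-1}\|^2}M,\\
\E[\|e_k\|^2|\mathcal F_{k-1}]\le C\Big(\frac{\Lambda^4r}M+\frac{r^2}{M^2}\Big),\qquad\|e_k\|\le C\Big(\Lambda+\frac rM\Big).
\end{gather*}
For a large universal $C_4$, the hypotheses of Lemma \ref{lem:drift} hold with $\lambda=10\Lambda$ and $r\in\{K/4,K\}$. We apply it to the gap before projection, up to the first clipping. If $k_0=0$, take $r=K$. Otherwise take $r=K/4$ before step $k_0$. The bound on $\|e_k\|$ also holds at $k_0$, so $\|D_{k_0}\|\le K/2$, and we apply the lemma again with $r=K$.

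The probability of any clipping is thus at most $2Ne^{-10\Lambda}\le2N(\delta/n)^{10}$. Without clipping, the two end points are rounded differently with probability at most $\sqrt d\,\eta_N^*K/h=\OL(\delta/n^5)$.

\emph{Step 3: the conditional mean of the gap.} Put $\hat D_k:=\E[D_k|\mathcal H_k]$, so that $\|\hat D_k\|\le K$. We claim that if $k_0=0$, then whp $\hat D_k=\OL(M^{-1/2})$ for all $k$. Write
\[
\hat D_k-\hat D_{k-1}=\big(\E[D_{k-1}|\mathcal H_k]-\hat D_{k-1}\big)+\E[D_k-D_{k-1}|\mathcal H_k].
\]
Given $\mathcal H_{k-1}$, the new pair is independent of $D_{k-1}$. Observing $\varsigma_k'$ then multiplies the conditional law of $D_{k-1}$ by a factor $1+\OL(1/M)$. So the first term is $\OL(1/M)$.

For the second term, $\|D_k-D_{k-1}\|\le\|e_k\|=\OL(1/M+\ind{\varsigma_k\ne\varsigma_k'})$. Each value of $\varsigma_k'$ has conditional probability at least $1/4$, so $\P(\varsigma_k\ne\varsigma_k'|\mathcal H_k)=\OL(1/M)$. Hence $\hat D_k-\hat D_{k-1}=\OL(1/M)$ always.

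Let $\mathcal E_k$ be the event $\P(\text{step $k$ clips}\,|\mathcal H_{k-1})\le1/n$. By Step 2 and Markov's inequality, all $\mathcal E_k$ hold except with probability $2nN^2(\delta/n)^{10}$. Clipping moves the gap by at most $\|e_k\|=\OL(1)$. So on $\mathcal E_k$, \eqref{eq:drift} yields
\[
\E[\hat D_k-\hat D_{k-1}|\mathcal H_{k-1}]=\E[D_k-D_{k-1}|\mathcal H_{k-1}]=-\Gamma_k\hat D_{k-1}+\OL(1/n).
\]
Since $1/n=M^{-3/2}$, Lemma \ref{lem:drift} applies to $\hat D_k$ with $\lambda=10\Lambda$ and $r=\Lambda^{C_5}M^{-1/2}$, for a large universal $C_5$. This proves the claim.

\emph{Step 4: the density.} Given $\mathcal H_{k-1}$ and the new pair, $\varsigma_k'$ has mean $\hat\chi_k:=-16\Lambda w_k\T\hat D_{k-1}/M$. The first $k$ pairs and reference signs therefore have density $\Pi_k:=\prod_{j\le k}(1+\varsigma_j'\hat\chi_j)$ with respect to their law under $\mathbb U$.

Let $\rho:=M^{-1/2}$ if $k_0=0$ and $\rho:=1$ otherwise. Whp, $\hat\chi_k=\OL(\rho/M)$ for all $k$. Moreover,
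\[
\log\Pi_k=\sum_{j\le k}(\varsigma_j'-\hat\chi_j)\hat\chi_j+O\Big(\sum_{j\le k}\hat\chi_j^2\Big),
\]
and the first sum is a martingale. Stop it just before the bound on $\hat\chi_k$ first fails. Azuma's inequality then shows that whp $\log\Pi_k=\OL(\rho/\sqrt M)$ for all $k$.

Define $\tilde{\mathbb U}$ by the same conditional means $\hat\chi_k$, except that it uses fair signs from the first step $k$ at which $\hat\chi_k$ or $\log\Pi_{k-1}$ violates its bound. Its density is $1+\OL(\rho/\sqrt M)$ everywhere, which is (b). It is within $\OL(\delta/n^5)$ in total variation of the law of the pairs and reference signs. With Step 2, this gives (a).
\end{proof}

\subsection{The Exact Privacy Loss}

\subsubsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Write $q:=b\T V^{-1}b=\OL(1)$.

\emph{Upper bound.} Fix $z\in\{x_n,x_n'\}$. Draw $t,u,k_0$ as in the real run and let $s$ be the new times of Lemma \ref{lem:warp}. Put $\theta:=F(t;z,u)$ and $y:=F_0(s)$. Both are functions of $(s,u)$. By Lemmas \ref{lem:move} and \ref{lem:warp}, whp
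\begin{equation}
\label{eq:close}
\theta-y=\OL(n^{-3/2})\qquad\text{and}\qquad y-\bar\theta(E)=\OL(n^{-1/2}).
\end{equation}
When \eqref{eq:close} holds, draw $\gamma'$ from the law $\tilde{\mathbb U}$ of Lemma \ref{lem:cool}. Otherwise draw it from $\mathbb U$. The real output is then within $\OL(\delta/n^5)$ in total variation of $\mathcal C(F_0(s),\gamma')$.

The map $(s,\gamma')\mapsto\mathcal C(F_0(s),\gamma')$ does not involve $z$. So it suffices to compare the two laws of $(s,\gamma')$. Let $\pi_z$ be their densities with respect to the product $\mathbb Q$ of Lebesgue measure and $\mathbb U$. Define
\[
\xi(s):=\frac1mV^{-1}\sum_{G}\sum_{i\le m}\tilde f_{iG}(s_{iG}),\qquad\text{so that}\qquad\E_{\mathbb Q}\,\xi\xi\T=\frac{V^{-1}}m.
\]
Given $u$, the $s_{iG}$ are independent and $\xi(s)$ has mean $\OL(1/n)$. By Hoeffding's inequality, for a universal $C_6$ the event $\Omega:=\{\|\xi\|\le\Lambda^{C_6}/\sqrt n\}$ holds whp for both choices of $z$. On $\Omega$, the density of $s$ given $u$ is
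\[
\prod_{i,G}\big(1+p_{iG}(s_{iG})\big)=\exp\big(c(z,u)\T\xi+\OL(1/n)\big)=1+c(z,u)\T\xi+\OL(1/n).
\]
Averaged over $k_0$, the conditional density of $\gamma'$ is $1+\OL(M^{-1}+\frac NnM^{-1/2})=1+\OL(n^{-2/3})$. Multiplying and averaging over $u$ gives
\[
\pi_z=1+\xi\T\int_0^Ef(t,z)dt+\OL(n^{-2/3})\qquad\text{on }\Omega.
\]
Condition both laws on $\Omega$, and call the results $\tilde P$ and $\tilde Q$. Their images under the output map are within $\delta$ of the laws of $\cA(x)$ and $\cA(x')$. We have
\[
r:=\frac{d\tilde P}{d\tilde Q}-1=b\T\xi+\OL(n^{-2/3})=\OL(n^{-1/2}).
\]
This uniform bound proves the $(\varepsilon,3\delta)$ statement. Also $\E_{\tilde Q}r=0$, and since $d\tilde Q/d\mathbb Q\le1+\OL(n^{-1/2})$, we have $\E_{\tilde Q}r^2\le q/n+\OL(n^{-7/6})$. By Taylor's theorem,
\[
(1+r)^\alpha=1+\alpha r+\tfrac12\alpha(\alpha-1)r^2(1+\OL(|r|)).
\]
Hence $D_\alpha(\tilde P\|\tilde Q)\le\frac{\alpha q}{2n}+\OL(n^{-7/6})$, and post-processing gives the upper bound.

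\emph{Lower bound.} Couple $\cA(x)$ and $\cA(x')$ through the same orders and offset. Let $v:=V^{-1}b$, $\eta_+:=\sum_k\eta_k^*$ and $o:=\bar\theta(E)-\eta_+\nabla\cL(\bar\theta(E))$. By Lemmas \ref{lem:move}(a) and \ref{lem:short}, whp
\begin{equation}
\label{eq:out}
\cA(x)-o=\theta_{En}-\bar\theta(E)+\OL(n^{-2/3})=\OL(n^{-1/2}),
\end{equation}
and likewise on $x'$. Let $\phi(w)$ be $v\T(w-o)$ truncated at a level $\OL(n^{-1/2})$ that whp neither output reaches. Put $T:=\phi(\cA(x))$ and $T':=\phi(\cA(x'))$.

By Lemma \ref{lem:move}(c), the two iterates $\theta_{En}$ differ by $b/n+\OL(n^{-3/2})$ in expectation. They always differ by $\OL(1/n)$, by the Lipschitz bound in Lemma \ref{lem:avg}. The cool-down and the rounding change this difference by $\OL(n^{-4/3})$, plus $\OL(1/n)$ on the event $k_0\ne0$, which has probability $N/n$. Therefore
\[
\E T-\E T'=\frac qn+\OL(n^{-4/3}),\qquad\Var T-\Var T'=\OL(n^{-3/2}).
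\]
Apply the Efron--Stein inequality to the independent times. By Lemma \ref{lem:move}(b),
\[
\Var(v\T\theta_{En})\le\frac1{n^2}\sum_G\sum_{i\le n}\Var\big(v\T f_G(U,x_i)\big)+\OL(n^{-3/2})=\frac qn+\OL(n^{-3/2}).
\]
With \eqref{eq:out}, this gives $\Var T\le q/n+\OL(n^{-7/6})$.

Now let $P,Q$ be any laws within $\delta\le n^{-2}$ of the two output laws. The means and variances of $\phi$ under them differ from those above by $\OL(n^{-2})$. H\"older's inequality and a cumulant expansion give
\begin{align*}
D_\alpha(P\|Q)&\ge\frac\alpha{\alpha-1}\log\E_Pe^{(\alpha-1)\phi}-\log\E_Qe^{\alpha\phi}\\
&=\alpha(\E T-\E T')+\frac{\alpha(\alpha-1)}2\Var T-\frac{\alpha^2}2\Var T'+\OL(n^{-3/2})\\
&\ge\frac{\alpha q}{2n}-\OL(n^{-7/6}).
\end{align*}
For large $C_0$, the error terms in both bounds are at most $n^{-8/7}$.
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:dither}}

\begin{proof}
Follow the upper bound above, with the standard Gaussian vector in place of $\gamma$. Under \eqref{eq:close}, the reference run reproduces the real output if its Gaussian vector is shifted by $n^{5/4}(\theta-y)=\OL(n^{-1/4})$. The likelihood ratio of this shift is $1+\OL(n^{-1/4})$ whp under both Gaussian laws. Set it to one on the exceptional set and renormalize. This changes the law by $\OL(\delta/n^5)$. We obtain $r=\OL(n^{-1/4})$ everywhere, and hence $D_\alpha^\delta=\OL(n^{-1/2})$.
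\end{proof}

\subsubsection{Proof of Corollary \ref{cor:epochs}}

\begin{proof}
Rescaling time gives $f(t,z)=\bar f(t/E,z)/E$, so $b$ and $\Sigma$ do not depend on $E$. By \eqref{eq:kappa}, $\partial_t\bar f$ is Lipschitz. Thus, with constants depending on $\Lambda_0$ and $d$,
\[
f(e+u,z)=f(e,z)+uE^{-2}\,\partial_t\bar f(e/E,z)+O(E^{-3}).
\]
For reshuffling, take the covariance in each epoch and then sum over $e$. Since $\Var U=1/12$, this gives $V=(W_{\rm RR}+O(1/E))/(12E^3)$. For a single shuffle, sum over $e$ first. The coefficient of $u$ becomes $(\bar f(1,z)-\bar f(0,z))/E+O(E^{-2})$, so $V=(W_{\rm SS}+O(1/E))/(12E^2)$. Theorem \ref{thm:main} applies with $\Lambda=n^{4c}$ for large $n$, provided $c\le1/(4C_0)$.
\end{proof}

\section{Proofs of Section \ref{sec:minimax}}

\subsection{Statistical Lower Bound}

\subsubsection{Proof of Theorem \ref{thm:lb}}

\begin{proof}
Let $\mathcal R$ be the maximal risk of $\hat\theta$ and $S_i:=(Y_i-\psi'(X_i\T\vartheta))X_i$ the score. We use two facts from \citet{cai}, as stated in \citet[Lemmas B.1 and B.2]{roth}. First, there is a prior on $\Theta_0$ under which every estimator with Bayes risk at most $R^2/160$ satisfies $\sum_i\E(\hat\theta-\vartheta)\T S_i\ge d/2$. Second, $\mathcal R\gtrsim d/n$ for every estimator when $d\le n$. Since $d^2\le\epsilon n^2$, we may assume $\mathcal R\le R^2/160$.

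Let $Z^{(i)}$ be $Z$ with its $i$-th record resampled. The function $\phi(\theta):=(\theta-\vartheta)\T S_i$ is bounded by $\bar\phi:=4RR_X\sqrt d$ on $\Theta_0$. By independence, $\phi(\hat\theta(Z^{(i)}))$ has mean zero and second moment at most $\upsilon^2\mathcal R$. If $P,Q$ are laws on $\Theta_0$ with $D_2^\delta(P\|Q)\le\epsilon$, then Cauchy--Schwarz applied to the approximating laws gives
\[
\E_P\phi-\E_Q\phi\le4\delta\bar\phi+\sqrt{(e^\epsilon-1)(\E_Q\phi^2+\delta\bar\phi^2)}.
\]
Since $D_2^\delta\le D_\alpha^\delta$, this applies to the laws of $\hat\theta(Z)$ and $\hat\theta(Z^{(i)})$ given the data, except with probability $\delta$. Averaging and summing over $i$, we get
\[
\frac d2\le6n\delta\bar\phi+n\sqrt{2\epsilon(\upsilon^2\mathcal R+\delta\bar\phi^2)}.
\]
For large $n$ the first term on the right is at most $d/4$. Hence $\mathcal R+d/n^2\gtrsim d^2/(\epsilon n^2)$. Combine this with $\mathcal R\gtrsim d/n$.
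\end{proof}

\subsection{Statistical Upper Bound}

\subsubsection{Proof of Theorem \ref{thm:glm}}

\begin{proof}
The loss is $\ell(\theta,Z_i)=\psi(X_i\T\theta)-Y_iX_i\T\theta$. The derivatives of $\psi$ are cumulants of a variable in $[-1,1]$, so $|\psi'|\le1$, $0<\psi''\le1$ and $|\psi'''|\le2$. In particular, $\|\nabla\ell\|\le L:=2R_X\sqrt d$. The profile is $a(t)=\beta/(\mu(t+t_0))$ with $t_0=n^{-c}$ and $\beta\le n^c$. For large $n$, Assumption \ref{ass:reg} holds with $\omega=0$ and $\Lambda=n^{5c}$. We take $c$ small enough that $n\ge\Lambda^{C_0}$.

\emph{The good samples.} Let $\mathbb B:=\{\|\theta-\vartheta\|\le R+1\}$. We bound the population Hessian by truncation, as in \citet[Lemma 4.10]{roth}. For unit $v$, $\theta\in\mathbb B$ and $K>0$,
\[
\E\big[\psi''(X\T\theta)(v\T X)^2\big]\ge\min_{[-K,K]}\psi''\cdot\Big(\zeta-\sqrt{\E(v\T X)^4\,\P(|X\T\theta|>K)}\Big).
\]
By sub-Gaussianity, for a large constant $K$ the right side is at least a constant $2\mu>0$. This defines $\mu$. Conditioning on $X$ shows that, at every $\theta$, the covariance of $\nabla\ell(\theta,Z_i)$ dominates $\E[\psi''(X\T\vartheta)XX\T]\succeq2\mu I$. Both population matrices are at most $4\upsilon^2I$.

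Apply Hoeffding's inequality entrywise on a $1/n$-net of $\mathbb B$, and use that deleting a record changes the empirical quantities by $O(d/n)$. With probability at least $1-e^{-\sqrt n}\ge1-\delta$, the following then holds for every choice of $n-1$ shared records. We have $\|\nabla\cL(\vartheta)\|\le\mu$, and on $\mathbb B$ both $\nabla^2\cL$ and the empirical gradient covariance lie between $\mu I$ and $\bar\mu I$, where $\bar\mu:=4\upsilon^2+\mu$.

\emph{Privacy.} Fix such a sample. The flow starts in $\mathbb B$ and points inward on its boundary, so it stays in $\mathbb B$. In particular, $\Sigma\succeq\mu I$. With $\varrho(t):=(t+t_0)/(1+t_0)$, the equation for $J$ gives
\[
\varrho(t)^{\beta\bar\mu/\mu}\le\|J(t)\T v\|\le\varrho(t)^\beta\qquad\text{for unit }v.
\]
Thus $\|b\|\le2L\int_0^1a\varrho^\beta\le2L/\mu$.

Let $\nu(t)^2:=\frac1m\sum_{i\le m}(v\T f(t,x_i))^2$, with $\nu(t)\ge0$. Then $\nu(t)/(a(t)\|J(t)\T v\|)$ lies in $[\sqrt\mu,\sqrt{\bar\mu}]$. For large $n$ it follows that
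\[
\nu(t)\ge\frac\beta{4\sqrt\mu}\quad\text{for }t\ge1-\frac\mu{2\beta\bar\mu},\qquad\nu(t)\le\frac\beta{8\sqrt\mu}\quad\text{for }t\le\frac{\sqrt{\mu/\bar\mu}}{16}.
\]
By the reverse triangle inequality in $\R^m$,
\[
v\T Vv\ge\frac12\int_0^1\!\!\int_0^1(\nu(t)-\nu(t'))^2\,dt\,dt'\gtrsim\beta.
\]
So Assumption \ref{ass:nd} holds and $b\T V^{-1}b\lesssim d/\beta$. By Theorem \ref{thm:main}, $D^\delta_\alpha\lesssim\alpha d/(\beta n)$ for every neighbor, in both directions. This is at most $\epsilon$ if $C$ is large.

\emph{Accuracy.} The shuffled sample is still i.i.d. Let $\tau:=n^{1-c}$, and let $k_*$ be the first step at which $\theta_k\notin\mathbb B$. For $k\le k_*$, population strong convexity gives
\[
\|\theta_k-\vartheta\|^2\le(1-\mu\eta_k)\|\theta_{k-1}-\vartheta\|^2+\eta_k^2L^2+\Delta_k,
\]
where the $\Delta_k$ are martingale differences with $|\Delta_k|\le4\eta_kL(R+1)$. Since $L^2\sum_k\eta_k^2\lesssim n^{4c-1}$, Azuma's maximal inequality gives $\P(k_*\le n)\le e^{-\sqrt n}$.

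For $\beta\ge2$ and $l>\beta$ we have $(1-\frac\beta l)\frac{2\beta}{l-1}+\frac{\beta^2}{l^2}\le\frac{2\beta}l$. Induction with $l=k+\tau$ yields
\[
\E\big[\|\theta_n-\vartheta\|^2\ind{k_*>n}\big]\le R^2\prod_{k\le n}\Big(1-\frac\beta{k+\tau}\Big)+\frac{2\beta L^2}{\mu^2(n+\tau)}.
\]
The product is at most $(2n^{-c})^\beta\le1/n$, because $\beta\ge2/c$. The iterates are deterministically bounded by a polynomial in $n$, so $\E\|\theta_n-\vartheta\|^2\lesssim\beta d/n$.

Finally, the gradient of the full empirical risk at $\theta_n$ has root mean square $\OL(n^{-1/2})$, by smoothness and the last bound. By Lemma \ref{lem:short}, the cool-down and rounding move $\theta_n$ by $\OL(n^{-2/3})\le n^{-1/2}$ in root mean square, for small $c$. Projection onto $\Theta_0$ does not increase the error. Substituting $\beta$ completes the proof.
\end{proof}

\section{Auxiliary Results}

\begin{lemma}
\label{lem:drift}
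Let $M\ge2$, $\lambda\ge1$, $r>0$ and $c_0=1/100$. Let $(S_k)_{k=0}^N$ be an $\R^d$-valued process adapted to $(\mathcal F_k)$, with increments $e_k$ and $\|S_0\|\le r/2$. Let $\mathcal E_k\in\mathcal F_{k-1}$. Suppose that on $\mathcal E_k\cap\{\|S_{k-1}\|\le r\}$,
\[
S_{k-1}\T\E[e_k|\mathcal F_{k-1}]\le\frac{c_0r^2-\|S_{k-1}\|^2}M,\qquad\E[\|e_k\|^2|\mathcal F_{k-1}]\le\frac{c_0r^2}{M\lambda},\qquad\|e_k\|\le\frac{c_0r}\lambda.
\]
Then the probability that all $\mathcal E_k$ hold and $\max_k\|S_k\|>r$ is at most $Ne^{-\lambda}$.
\end{lemma}

\begin{proof}
Scale so that $r=1$. Let $\Delta_k:=\|S_k\|^2-\E[\|S_k\|^2|\mathcal F_{k-1}]$ on $\mathcal E_k\cap\{\|S_{k-1}\|\le1\}$, and $\Delta_k:=0$ elsewhere. On that event,
\[
\|S_k\|^2\le(1-2/M)\|S_{k-1}\|^2+3c_0/M+\Delta_k,\qquad\big|\|S_k\|^2-\|S_{k-1}\|^2\big|\le3\|e_k\|.
\]
Hence $|\Delta_k|\le6c_0/\lambda$ and $\E[\Delta_k^2|\mathcal F_{k-1}]\le9c_0/(M\lambda)$.

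Let $Y_k:=\sum_{j\le k}(1-2/M)^{k-j}\Delta_j$. If all $\mathcal E_j$ hold and $k$ is the first exit time, then $1<\frac14+\frac32c_0+Y_k$, so $Y_k>1/2$. The inequality $e^v\le1+v+v^2$ for $v\le1$ gives $\E e^{4\lambda Y_k}\le e^{72c_0\lambda}$. Thus $\P(Y_k>1/2)\le e^{-\lambda}$, and a union bound over $k$ finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:short}
Let Assumption \ref{ass:reg} hold with $n\ge\Lambda^{C_0}$. Let $\cL_n$ be the empirical risk of all $n$ records and $\eta_+:=\sum_{k\le N}\eta_k^*=\OL(n^{-1/3})$. Given $\theta_{En}=\theta$, whp
\[
\cA(x)=\theta-\eta_+\nabla\cL_n(\theta)+\OL(n^{-2/3}).
\]
\end{lemma}

\begin{proof}
The cool-down stays within $\Lambda\eta_+$ of $\theta$. So evaluating all its gradients at $\theta$ changes the end point by $\OL(\eta_+^2)=\OL(n^{-2/3})$. By Hoeffding's inequality for sampling without replacement, whp all partial sums of $\nabla\ell(\theta,z_k^*)-\nabla\cL_n(\theta)$ are $\OL(\sqrt N)$. Summation by parts bounds their $\eta_k^*$-weighted sum by $\OL(\sqrt N/n)=\OL(n^{-2/3})$. Rounding adds at most $h\sqrt d$.
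\end{proof}

\end{document}
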